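# A Tight Running-Time Lower Bound for Agnostic Boosting by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic boosting converts a weak learner into one that competes with a reference class on arbitrary data. Da Cunha, Høgsgaard and Paudice recently achieved this with a near-optimal number $n$ of examples. For fixed weak-learner parameters their running time is $n^{O(\min\{d^*,\ln n\})}$, where $d^*$ is the dual VC dimension of the base class. Like AdaBoost, their algorithm never changes a label and outputs a vote. Under the planted clique hypothesis, we prove that their exponent is optimal up to a constant factor among all boosters with these two properties, from constant $d^*$ up to $d^*\ge\ln n$. In contrast, a voting booster that may change labels runs in polynomial time, with an exponent independent of the base class. This gives a superpolynomial separation between boosting by reweighting and boosting by relabeling.

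**Keywords:** Boosting, agnostic learning, computational lower bounds, planted clique.

## 1 Introduction

A boosting algorithm builds an accurate classifier out of the answers of an inaccurate learner (Schapire, 1990). There are two established ways to steer that learner. AdaBoost (Freund and Schapire, 1997) *reweights* the training examples and leaves their labels alone. Kalai and Kanade (2009) and Feldman (2010) *relabel* them. We show that, in the agnostic setting, this choice can decide whether boosting takes polynomial time.

Let $\mathcal D$ be a distribution over $\mathcal X\times\{\pm1\}$. Write $\operatorname{err}_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne y]$ and $\operatorname{cor}_{\mathcal D}(h)=1-2\operatorname{err}_{\mathcal D}(h)$. Given a reference class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$, the goal is error at most $\operatorname{err}^*+\varepsilon$, where $\operatorname{err}^*=\inf_{f\in\mathcal F}\operatorname{err}_{\mathcal D}(f)$. We use the weak learners of Ghai and Singh (2024) and da Cunha et al. (2025, 2026).

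**Definition 1 (Agnostic weak learner).** An algorithm $\mathcal W$ with outputs in $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is a $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ *agnostic weak learner* for $\mathcal F$ if, for every $\mathcal D$, with probability at least $1-\delta_0$ over $S\sim\mathcal D^{m_0}$ and its own randomness,
$$\operatorname{cor}_{\mathcal D}(\mathcal W(S))\ge\gamma_0\sup_{f\in\mathcal F}\operatorname{cor}_{\mathcal D}(f)-\varepsilon_0 .$$

Throughout, $0<\varepsilon_0<\gamma_0<1$, $\delta_0\in(0,1)$ and $\theta=(\gamma_0-\varepsilon_0)/2$. The base class $\mathcal H$ has VC dimension $d$ and dual VC dimension $d^*$.

Da Cunha et al. (2026) reach excess error $\varepsilon$ from $n=\tilde O(d/(\theta^2\varepsilon^2))$ examples. They call $\mathcal W$ on all $m_0$-tuples from half of the sample, and then search the short majority votes of the answers. The number of calls is $O(n^{m_0+3})$, but the search takes time
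$$n^{O(m_0\min\{d^*,\ln n\}/\theta^2)}. \tag{1}$$
Even when $m_0$ and $\theta$ are constants, this is quasi-polynomial unless the base class is simple. The factor $\min\{d^*,\ln n\}$ is the length of the votes being enumerated, so one might expect a better search to remove it. We prove that none does.

**Definition 2 (Booster).** Fix $(\gamma_0,\varepsilon_0,\delta_0,m_0)$. A *booster* receives $\varepsilon$ and an integer $D\ge\max\{d,d^*\}$. It may draw examples from $\mathcal D$, call $\mathcal W$ and evaluate the returned *weak hypotheses*, each at unit cost. For every $\mathcal F,\mathcal H,\mathcal W$ and $\mathcal D$, it must output a classifier of error at most $\operatorname{err}^*+\varepsilon$ with probability at least $9/10$. It is a *reweighting* booster if every example that it passes to $\mathcal W$ is a drawn example with its original label.

A *vote* is the sign of a convex combination of weak hypotheses. The algorithm behind (1) is a reweighting booster that outputs a vote. Its search would take polynomial time if $\mathsf P=\mathsf{NP}$, so a lower bound needs a complexity assumption. We use the quasi-polynomial hardness of planted clique, as in Manurangsi, Rubinstein and Schramm (2021), with the constant in the exponent made explicit.

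**Hypothesis 3 (Planted clique).** There are $\kappa\in(0,1/2)$ and $c_0>0$ such that no randomized algorithm running in time $\nu^{c_0\log_2\nu}$ does both of the following for all large $\nu$:

- it accepts $G(\nu,1/2)$ with a planted clique of size $\lceil\nu^\kappa\rceil$ with probability at least $2/3$;
- it accepts $G(\nu,1/2)$ with probability at most $1/3$.

Call an integer sequence $D(1),D(2),\dots$ *regular* if it is computable in time polynomial in the index, starts at $1$, and has increments in $\{0,1\}$.

**Theorem 4 (Main result).** Assume Hypothesis 3. For all $\gamma_0,\varepsilon_0,\delta_0$ there are $m_0,D_0\in\mathbb N$ and $c>0$ such that the following holds for every regular sequence that is eventually at least $D_0$. There is no reweighting booster that, for all large $L$, on input $\varepsilon=2^{-L}$ and $D=D(L)$, runs in time
$$(1/\varepsilon)^{cD}$$
and outputs either a vote of any length or a Boolean function of at most $2^{c\sqrt{L/D}}$ weak hypotheses.

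The theorem places no separate limit on the sample size. For boosters that use $n=\operatorname{poly}(D/\varepsilon)$ examples, it gives time $n^{\Omega(D)}$ for every $D$ from a constant up to $\Theta(\ln n)$. Together with (1), it shows that for these fixed weak-learner parameters the optimal worst-case running time of a reweighting booster with voting output is
$$n^{\Theta(\min\{d^*,\,\ln n\})}.$$
Taking $D$ eventually constant excludes time $\phi(d,d^*)\cdot n^{O(1)}$ for every function $\phi$. Taking $D(L)=L$ shows that quasi-polynomial time is necessary. Both conclusions hold even for nearly strong weak learners, such as $\gamma_0=0.99$ and $\varepsilon_0=\delta_0=0.01$.

At the quasi-polynomial end, far more general outputs do not help.

**Theorem 5 (Circuits).** Assume Hypothesis 3, and let $m_0$ be as in Theorem 4. There is $c>0$ such that no reweighting booster, for all large $L$, on input $\varepsilon=2^{-L}$ and $D=L$, runs in time $(1/\varepsilon)^{cL}$ and outputs a Boolean circuit of size at most $(1/\varepsilon)^c$ whose inputs are weak hypotheses.

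A worst-case assumption suffices to exclude polynomial time.

**Theorem 6.** Assume randomized Gap-ETH, and let $m_0$ be as in Theorem 4. No reweighting booster outputs a vote in time $\operatorname{poly}(D/\varepsilon)$.

All three lower bounds become false once labels may be changed.

**Theorem 7 (Relabeling).** Let $k=\lceil m_0/\theta+2\ln(2/(1-\delta_0))/\theta^2\rceil$. Given $n\ge2$ examples and $\delta\in(0,1)$, an algorithm that may relabel can output a vote $v$ in time $n^{O(k)}\ln(2/\delta)$ such that, with probability at least $1-\delta$,
$$\operatorname{err}_{\mathcal D}(v)\le\operatorname{err}^*+O\big(\sqrt{\operatorname{err}^*\beta}+\beta\big),\qquad \beta=\frac{d'\operatorname{Ln}(n/d')+\ln(1/\delta)}{n}.$$
Here $d'=O(Td\ln T)$ and $T=\lceil\ln(2n)/\theta^2\rceil$.

Thus, for fixed weak-learner parameters and voting outputs, near-optimal sample complexity is attainable in time $n^{O(1)}$ by relabeling, while reweighting needs time $n^{\Theta(\ln n)}$.

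## 2 Related works

Agnostic boosting was introduced by Ben-David, Long and Mansour (2001). The efficient boosters of Kalai and Kanade (2009), Feldman (2010) and Ghai and Singh (2024) need the weak learner's slack to shrink with $\varepsilon$. Da Cunha et al. (2025) removed that requirement and nearly settled the sample complexity, by trying all relabelings of a sample. The closest work to ours is da Cunha et al. (2026). They prove (1), using a pruning argument in the style of Moran and Yehudayoff (2016), and ask whether fully polynomial time is possible. Our answer is negative for boosters of their kind.

Familiar lower bounds for boosting count calls to the weak learner (Freund, 1995; Alon et al., 2021). The dual VC dimension also appears in an oracle lower bound for adversarially robust learning (Montasser, 2026). Counting calls cannot prove Theorem 4, since $O(n^{m_0+3})$ calls suffice.

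Computational lower bounds are known for proper agnostic learning of large-margin halfspaces (Diakonikolas, Kane and Manurangsi, 2020). Those instances do not come with a weak learner of constant sample size. Supplying one is the main difficulty here: by Theorem 7, its existence makes the problem easy for anyone who can call it on relabeled data.

Several of our tools are borrowed. The randomized graph product is due to Berman and Schnitger (1992). Manurangsi, Rubinstein and Schramm (2021) applied it to planted clique to separate cliques from bicliques, and we add a bound on the VC dimension of the planted product. We use random orientations as in Erdős (1963), a weighted form of the counting argument of Kővári, Sós and Turán (1954), and the compression argument of Littlestone and Warmuth (1986). A recent preprint (arXiv:2612.36889) builds a partial concept class that is hard to disambiguate from the cliques of a random graph, which prompted us to consider planted cliques. Theorem 7 combines standard prefix enumeration with pattern avoidance, in the spirit of Bousquet et al. (2021).

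## 3 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, $\operatorname{Ln}x=\ln\max\{x,e\}$ and $\operatorname{sign}(0)=1$. The empirical error on a sequence $S$ is $\operatorname{err}_S$. The *dual VC dimension* of $\mathcal H$ is the largest $j$ for which there are $h_1,\dots,h_j\in\mathcal H$ such that $(h_1(x),\dots,h_j(x))$ takes all $2^j$ values. Outputs of boosters are written explicitly, as rational weights or as circuits of fan-in two. The size of a circuit includes its inputs.

Graphs may have loops, and a *clique* must have a loop at each of its vertices. The VC dimension of a graph is that of its family of neighborhoods. In a directed graph, $u\to z$ denotes an arc and $N^-(z)=\{u:u\to z\}$. An *$i\times j$ biclique* is a pair of vertex sets $(U,V)$, not necessarily disjoint, with $|U|=i$, $|V|=j$ and $u\to z$ for all $u\in U$ and $z\in V$. An undirected edge counts as two opposite arcs.

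## 4 Construction and Overview of Analysis

Fix the constants
$$b=\lceil8/\varepsilon_0\rceil,\qquad r=b^3+b .$$
Let $\Gamma$ be a graph on a set $P$ of $N$ vertices. An *extension* of $\Gamma$ is a directed graph on $\mathcal X=P\sqcup Q$, where $Q=Q_0\sqcup\dots\sqcup Q_b$, such that:

- **(E1)** the arcs inside $P$ are those of $\Gamma$;
- **(E2)** for $x\in P$ and $q\in Q$, we have $x\to q$ if and only if $q\to x$;
- **(E3)** $Q$ contains no loop and no pair of opposite arcs.

In a *random extension of density* $p\le1/2$, each pair $x\in P$, $q\in Q$ receives both arcs with probability $p$. Each pair of distinct $q,q'\in Q$ receives $q\to q'$ with probability $p$, receives $q'\to q$ with probability $p$, and otherwise receives neither. Different pairs are independent.

**The data.** The *genuine* label is $+1$ on $P$ and $-1$ on $Q$. The distribution $\mathcal D$ uses genuine labels. It gives mass $1/Z$ to each point of $P$ and $N/Z$ to each point of $Q$, where $Z=N(1+|Q|)$.

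For a nonempty clique $K$ of $\Gamma$, let $f_K$ be $+1$ exactly on $K$, and take $\mathcal F=\{f_K\}$. Say that a classifier *collects $k$ points* if it is $-1$ on all of $Q$ and $+1$ on at least $k$ points of $P$. Since $\operatorname{err}_{\mathcal D}(f_K)=(N-|K|)/Z$,
$$\operatorname{err}_{\mathcal D}(g)<\operatorname{err}_{\mathcal D}(f_K)+1/Z\quad\Longrightarrow\quad g\text{ collects }|K|\text{ points}.\tag{2}$$

**The hypotheses.** For $i\in[b]$ and $C\subseteq\mathcal X$ with $|C|\le r$, define
$$g_i(z)=+1\iff z\in Q_i,\qquad h_{C,i}(z)=+1\iff z\in Q_i\ \text{ or }\ C\subseteq N^-(z).$$
Let $\mathcal B$ be the set of these hypotheses, and let $\mathcal H=\mathcal B\cup\{f_K\}$.

> **Algorithm 1: the weak learner $\mathcal W_K$**
>
> **Input:** a labeled sequence $S$.
> 1. List every $g_i$, and every $h_{C,i}$ for which all points of $C$ occur in $S$.
> 2. If some label in $S$ is not genuine, append $f_K$ to the list.
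> 3. Return the first listed hypothesis that minimizes $\operatorname{err}_S$.

A reweighting booster never triggers Step 2. We can therefore simulate its calls without knowing $K$, or whether a large clique exists.

**Why constantly many examples suffice.** Suppose the examples come from $K\cup Q$. Intersecting the neighborhoods of a few positive examples keeps all of $K$. It rejects most negatives, except those adjacent to nearly all of the positive mass. By (E2), the neighborhoods of these exceptional negatives contain nearly all of the positive mass, so we can afford to intersect with a few of them too. By (E3), at most one of any $b+1$ negatives receives arcs from all the others. Hence $b$ random exceptional negatives reject nearly all the rest. This argument makes no assumption on the complexity of $\Gamma$.

**Why good votes are hard to find.** In a large random extension, every small set of vertices has a common out-neighbor in each $Q_i$. A vote that is negative on $Q$ therefore cannot reach a majority from hypotheses built on few vertices. The deliberate mistakes on $Q_1,\dots,Q_b$ make it fall short by a constant. Every collected point must then receive constant weight from a well-spread set of vertices, and many collected points force a biclique in $\Gamma$.

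A booster thus distinguishes graphs with a large clique from graphs with no $t\times t$ biclique. A graph product reduces planted clique on $\nu$ vertices to this task, with $N^t=\nu^{\Theta(\log\nu)}$. The resulting base class has $d,d^*=O(t)$, and $1/\varepsilon=N^{O(1)}$ suffices in (2). Varying $t$ gives the whole range of Theorem 4.

## 5 Conclusion

Under the planted clique hypothesis, the factor $\min\{d^*,\ln n\}$ in (1) is optimal for boosters that reweight and vote. Relabeling removes it.

Our constants depend on the weak learner, so we do not show that this factor must be multiplied by $m_0/\theta^2$. Our instances bound $d$ and $d^*$ by the same quantity, and they do not exclude a faster algorithm when $d\ll d^*$. Finally, our construction needs some restriction on the output, because a lookup table classifies its data perfectly. It remains open whether reweighting boosters with unrestricted outputs can be both sample-near-optimal and polynomial-time.

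## References

- N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. STOC 2021.
- S. Ben-David, P. Long, Y. Mansour. Agnostic boosting. COLT 2001.
- P. Berman, G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 1992.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC 2021.
- P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. FOCS 2017.
- A. da Cunha, M. M. Høgsgaard, A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.
- A. da Cunha, M. M. Høgsgaard, A. Paudice, Y. Sun. Revisiting agnostic boosting. arXiv:2503.09384, 2025.
- I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. NeurIPS 2020.
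- P. Erdős. On a problem in graph theory. *Mathematical Gazette*, 1963.
- V. Feldman. Distribution-specific agnostic boosting. ICS 2010.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- U. Ghai, K. Singh. Sample-efficient agnostic boosting. NeurIPS 2024.
- A. Kalai, V. Kanade. Potential-based agnostic boosting. NIPS 2009.
- T. Kővári, V. Sós, P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 1954.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. ITCS 2021.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
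- S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 2016.
- R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- *Separating online and private learnability using random graphs.* arXiv:2612.36889, 2026.

## Appendix A. Formal proofs of the theorems

We state five lemmas, which are proved in Appendix C, and then derive the theorems. The first lemma fixes $m_0$ for Theorems 4–6.

**Lemma 8.** There is $m_0=m_0(\varepsilon_0,\delta_0)$ such that, for every graph, every extension and every clique $K$, Algorithm 1 is a $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ agnostic weak learner for $\{f_K\}$.

For an integer $1\le t\le\log N$, set
$$p=N^{-2/t},\qquad \Delta=8brt,\qquad E=16br+3,\qquad \tau=(E+2)t .$$
Call an extension *$t$-good* if the following hold.

- **(G1)** Whenever $U'\subseteq U\subseteq\mathcal X$ with $|U'|\le\Delta$ and $|U\setminus U'|\le1/(2p)$, each of $Q_0,\dots,Q_b$ contains a point $q$ with $N^-(q)\cap U=U'$.
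- **(G2)** There is no $t\times\tau$ biclique $(U,V)$ with $U\subseteq Q$ and $V\subseteq P$.
- **(G3)** There is no $\tau\times\tau$ biclique $(U,V)$ with $V\subseteq Q$.

**Lemma 9.** The random extension of density $p$ with $|Q_0|=\dots=|Q_b|=N^E$ is $t$-good with probability $1-o(1)$ as $N\to\infty$, uniformly in $\Gamma$ and $t$.

For large $N$, this extension has $|\mathcal X|\le N^{E+1}$ and $Z\le N^{E+2}$. Note that $E$ does not depend on $t$.

**Lemma 10.** There is $C_1=C_1(\varepsilon_0)$ such that, if $\Gamma$ has VC dimension less than $4t$ and the extension is $t$-good, then $d,d^*\le C_1t$.

**Lemma 11.** Suppose that $\Gamma$ has no $t\times t$ biclique, that the extension is $t$-good, and that $g$ collects $k$ points.

1. If $g$ is a vote over $\mathcal B$, then $k\le\tau(4b)^{2t}$.
2. If $g$ is a Boolean function of at most $s$ members of $\mathcal B$, where $s\ge1$ and $rs\le1/(2p)$, then $k\le\tau(rs)^{2t}$.

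The last lemma concerns the graph product. Let $G$ be a graph on $[\nu]$ with a loop added at every vertex. Put $\Lambda=\log\nu$, $\omega=\lceil\nu^\kappa\rceil$ and $A=80/\kappa$. For an integer $1\le t\le\Lambda$, let
$$\ell=\lceil A\Lambda/t\rceil,\qquad N=\big\lceil\nu^{\kappa/4}(\nu/\omega)^\ell\big\rceil .$$
Assign to each of $N$ vertices an independent uniform tuple in $[\nu]^\ell$. Join two vertices, possibly equal, if every entry of one tuple is adjacent in $G$ to every entry of the other. This is the *product graph* $\Gamma$. For large $\nu$ we have $\nu^{\ell/2}\le N\le\nu^{(1-\kappa/2)\ell}$, and hence
$$t\le\Lambda^2/t\le\log N\le(A+1)\Lambda^2/t.\tag{3}$$

**Lemma 12.** The following hold with probability $1-o(1)$ as $\nu\to\infty$, uniformly in $t$.

1. If $G$ comes from $G(\nu,1/2)$, then $\Gamma$ has no $t\times t$ biclique.
2. If $G$ comes from the planted distribution, then $\Gamma$ has a clique of size at least $\nu^{\kappa/4}/2$ and VC dimension less than $4t$.

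### Proof of Theorem 4

Suppose that such a booster exists. We construct a test for planted clique.

**Parameters.** Define the constants
$$c_1=\frac{\kappa}{32\log r},\quad C_2=(E+3)(A+1),\quad C_3=\max\{C_1,\,8C_2/c_1^2\},\quad C_4=2C_2C_3 .$$
Require $D_0\ge C_3$ and $c\le\kappa/(64\sqrt{C_4})$. Given a large $\nu$, let $L$ be the least integer with $L\,D(L)\ge C_4\Lambda^2$, and write $D=D(L)$. Regularity gives $D\le L$ and $LD\le4C_4\Lambda^2$. Moreover $L\to\infty$ with $\nu$, so $D\ge D_0$.

Set $t=\lfloor D/C_3\rfloor$. Then $t\ge1$ and
$$\frac{D}{2C_3}\le t\le\frac{2\sqrt{C_4}\,\Lambda}{C_3}\le c_1\Lambda .$$
Build the product graph and its random extension from Lemma 9. By (3),
$$\log Z<C_2\Lambda^2/t\le C_4\Lambda^2/D\le L,$$
so $\varepsilon=2^{-L}<1/Z$.

**The test.** Run the booster on $(\varepsilon,D)$ for at most $2^{cLD}$ steps. Supply examples from $\mathcal D$, and answer calls by Algorithm 1 without Step 2. Accept if the output has one of the two permitted forms and collects at least $\nu^{\kappa/4}/2$ points.

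**The planted case.** With probability $1-o(1)$, the conclusions of Lemmas 9 and 12 hold. Let $K$ be the clique from Lemma 12. All calls have genuine labels, so our answers are exactly those of $\mathcal W_K$. This weak learner is valid by Lemma 8, and $d,d^*\le C_1t\le D$ by Lemma 10. By (2), the test accepts with probability at least $9/10-o(1)$.

**The null case.** Let $s=2^{c\sqrt{L/D}}$. We have $\sqrt{L/D}=\sqrt{LD}/D\le2\sqrt{C_4}\Lambda/t$, so $s\le2^{\kappa\Lambda/(32t)}$. The same bound holds for $r$, since $t\le c_1\Lambda$. By (3),
$$rs\le2^{\kappa\Lambda/(16t)}\le2^{2(\Lambda/t)^2-1}\le\frac1{2p}.$$
Also $4b\le r$. By Lemmas 9, 11 and 12, with probability $1-o(1)$ no permitted output collects more than
$$\tau(rs)^{2t}\le\tau\nu^{\kappa/8}<\nu^{\kappa/4}/2$$
points, where we used $\tau=O(\Lambda)$. The test then rejects.

**Running time.** Building the instance, simulating the booster and evaluating its output take time polynomial in $2^L$ and $2^{cLD}$. The degree does not depend on $c$ or $D_0$. Since $L\le4C_4\Lambda^2/D_0$, the total is $2^{O((1/D_0+c)\Lambda^2)}$. For large $D_0$ and small $c$, this contradicts Hypothesis 3. ∎

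### Proof of Theorem 5

Let $\Gamma$ be $G$ itself, with loops. Take a random extension of density $1/2$ with $|Q_0|=\nu$ and $Q_1=\dots=Q_b=\emptyset$. For a constant $C$, the numbers $|\mathcal H|$, $|\mathcal X|$ and $Z$ are all less than $\nu^C$. With $L=\lceil C\Lambda\rceil$, we therefore have $d,d^*\le L$ and $2^{-L}<1/Z$.

Simulate the booster as above. Accept if it outputs a circuit of size at most $s=2^{cL}$ that collects $\omega$ points. For small $c$, we have $s\le\nu^{\kappa/2}$ and the test takes time at most $2^{c_0\Lambda^2}$. In the planted case it accepts with probability at least $9/10$, by Lemma 8 and (2).

In the null case, specify a circuit by its gates and the indices of its input hypotheses. There are $2^{O(s\Lambda)}$ specifications. Fix one, and let $U$ be the union of the sets $C$ that it names, so $|U|\le rs\le\omega/2$.

The sets $N^-(z)\cap U$ for $z\notin U$ are independent uniform subsets of $U$, whether $z$ lies in $P$ or in $Q$. The circuit is therefore $+1$ on these points independently, with a common probability $a$. To collect $\omega$ points, it must be $-1$ on all of $Q\setminus U$, which has at least $\nu/2$ points. It must also be $+1$ on at least $\omega/2$ points of $P\setminus U$. By the exponential moment bound with base $3/2$, this has probability at most
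$$e^{-a\nu/2}\cdot(1+a/2)^\nu(2/3)^{\omega/2}\le(2/3)^{\omega/2}.$$
Since $s\Lambda=o(\omega)$, a union bound shows that the test accepts with probability $o(1)$. ∎

### Proof of Theorem 6

Suppose that such a booster exists. Given constants $j$ and $k$, and a simple graph on $N$ vertices, add all loops and put $t=2j$. If the original graph has no $K_{j,j}$ subgraph, the new graph has no $t\times t$ biclique.

Take $k>\tau(4b)^{2t}$ and the random extension from Lemma 9. Run the booster with $\varepsilon=N^{-E-3}$ and an integer $D=O(\log N)$ that bounds $\log|\mathcal H|$ and $\log|\mathcal X|$. Accept if its vote collects $k$ points.

By (2) and Lemmas 8, 9 and 11, this distinguishes graphs with a $k$-clique from graphs with no $K_{j,j}$. Its running time is polynomial in $N$, with degree independent of $j$. For large $j$ this contradicts Fact 13. ∎

### Proof of Theorem 7

Let $S=((x_i,y_i))_{i\in[n]}$ and $\rho=1-\delta_0$. Fix $f^*\in\mathcal F$ with $\operatorname{err}_{\mathcal D}(f^*)\le\operatorname{err}^*+1/n$.

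**Forbidden patterns.** For $I\subseteq[n]$ with $|I|=k$ and $\sigma\in\{\pm1\}^I$, consider the uniform distribution on $((x_i,\sigma_i))_{i\in I}$. Let $\pi_I(\sigma)$ be the probability that $\mathcal W$, given $m_0$ examples from it, attains correlation at least $2\theta$ on it. If $\sigma$ is the labeling by $f^*$, then $\pi_I(\sigma)\ge\rho$.

Now let $\sigma$ be uniformly random. Condition on the sampled indices, their labels and the randomness of $\mathcal W$. This fixes the output $w$. The sum $\sum_{i\in I}\sigma_iw(x_i)$ is then at most $m_0\le\theta k$ plus a sum of at most $k$ independent signs. Hoeffding's inequality gives
$$\mathbb E_\sigma\pi_I(\sigma)\le e^{-\theta^2k/2}\le\rho/2.$$

Estimate every $\pi_I(\sigma)$ using $O((k\ln(2n)+\ln(1/\delta))/\rho^2)$ calls. With probability at least $1-\delta/4$, all estimates are accurate to within $\rho/5$. For each $I$, forbid a pattern with the smallest estimate. That estimate is at most $0.7\rho$, whereas the pattern of $f^*$ has estimate at least $0.8\rho$. So the pattern of $f^*$ is never forbidden.

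**Enumeration.** For $j=1,\dots,n$, list the labelings of $[j]$ that avoid the forbidden pattern of every $I\subseteq[j]$. Each list is obtained by extending and filtering the previous one. No list shatters $k$ indices, so each has at most $(n+1)^k$ members by the Sauer–Shelah lemma. The last list contains the labeling by $f^*$.

**Boosting and selection.** For each labeling in the last list, run $T$ rounds of the AdaBoost variant in Fact 14(1). In each round, use the best of $\lceil\ln(4T/\delta)/\rho\rceil$ independent calls. With probability at least $1-\delta/4$, every round of the run for $f^*$ has weighted error at most $1/2-\theta$. That run then produces a vote agreeing with $f^*$ on $S$.

Return a vote $v$ with the least $\operatorname{err}_S$ among all runs. Then $\operatorname{err}_S(v)\le\operatorname{err}_S(f^*)$. Apply Fact 14(2) to $v$ and Fact 14(3) to $f^*$, each with failure probability $\delta/4$, to obtain the error bound. Since $\rho^{-2}\le e^k$ and $\theta^{-2}\le k$, the total time is $n^{O(k)}\ln(2/\delta)$. ∎

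## Appendix B. Auxiliary results

The following consequence of the clique-versus-biclique lower bound of Chalermsook et al. (2017) is used only for Theorem 6.

**Fact 13.** Assume randomized Gap-ETH. For every $a>0$, all sufficiently large $j$ and all $k\ge j$, no randomized algorithm running in time $O(N^a)$ distinguishes $N$-vertex graphs containing a $k$-clique from those with no $K_{j,j}$ subgraph.

The next statements are standard and appear in Appendix A of da Cunha et al. (2026). They are used only for Theorem 7.

**Fact 14.** Let $T$, $d'$ and $\beta$ be as in Theorem 7, and let $S\sim\mathcal D^n$.

1. Run AdaBoost on any $n$ labeled examples with constant step size $\frac12\ln\frac{1+2\theta}{1-2\theta}$. If each of $T$ rounds has weighted error at most $1/2-\theta$, the unweighted majority of the $T$ hypotheses is correct on all the examples.
2. With probability at least $1-\delta$, every unweighted majority $v$ of $T$ members of $\mathcal H$ satisfies $\operatorname{err}_{\mathcal D}(v)\le\operatorname{err}_S(v)+O(\sqrt{\operatorname{err}_S(v)\beta}+\beta)$.
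3. For a fixed $f$, with probability at least $1-\delta$, we have $\operatorname{err}_S(f)\le\operatorname{err}_{\mathcal D}(f)+O(\sqrt{\operatorname{err}_{\mathcal D}(f)\beta}+\beta)$.

## Appendix C. Deferred proofs

### Proof of Lemma 8

**Fitting examples that agree with $f_K$.** Let $\xi$ be a measure of total mass at most $1$ on $K\cup Q$, with genuine labels. We claim that some $g_i$, or some $h_{C,i}$ with $C\subseteq\operatorname{supp}\xi$, misclassifies mass at most $2/b$.

Choose $i\in[b]$ with $\xi(Q_i)\le1/b$. If $\xi(K)=0$, take $g_i$. Otherwise let $\pi$ be $\xi$ conditioned on $K$. Call $q\in Q$ *close* if $\Pr_{x\sim\pi}[x\not\to q]\le b^{-2}$.

Draw $x_1,\dots,x_{b^3}$ independently from $\pi$. If the close points have positive mass, also draw $q_1,\dots,q_b$ independently from $\xi$ conditioned on them. Let $C$ be the set of drawn points. Consider the rule that predicts $+1$ at $z$ exactly when $C\subseteq N^-(z)$.

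- Let $z\sim\pi$. Every $x_j\to z$, since $K$ is a clique. By (E2), each $q_j\to z$ fails with probability at most $b^{-2}$. The error probability is at most $1/b$.
- Let $z\in Q$ not be close. All $x_j\to z$ with probability at most $(1-b^{-2})^{b^3}\le e^{-b}\le1/b$.
- Let $z$ be an independent copy of $q_1$. By (E3), at most one entry of $(q_1,\dots,q_b,z)$ receives arcs from all other entries. This remains true when entries repeat, as $Q$ has no loops. By exchangeability, the error probability is at most $1/(b+1)$.

Hence, for some $C$, the rule misclassifies mass at most $1/b$. The hypothesis $h_{C,i}$ differs from it only on $Q_i$, which proves the claim.

**Empirical error.** Let $w=\mathcal W_K(S)$. We show that
$$\operatorname{err}_S(w)\le\min\{1/2,\operatorname{err}_S(f_K)\}+2/b.\tag{4}$$
The list contains the constant $h_{\emptyset,1}\equiv+1$. It also contains a $g_i$ that differs from the constant $-1$ on at most a $1/b$ fraction of $S$. This gives the bound with $1/2$.

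If $S$ has a label that is not genuine, then $f_K$ is itself listed. Otherwise $f_K$ errs exactly on the examples in $P\setminus K$, and we apply the claim to the empirical measure of the remaining examples. This proves (4).

**Generalization.** Let $S\sim(\mathcal D')^{m_0}$ for an arbitrary distribution $\mathcal D'$. Each listed $h_{C,i}$ is determined by $i$ and the examples at a set of at most $r$ positions. Fix these positions and apply Hoeffding's inequality to the others. If $m_0\ge2br$, the empirical and true errors differ by more than $1/b$ with probability at most $2e^{-(m_0-r)/(2b^2)}$. The same bound holds for $f_K$ and each $g_i$.

Choose $m_0\ge2br$ so large that
$$2\big(b(m_0+1)^r+b+1\big)e^{-(m_0-r)/(2b^2)}\le\delta_0 .$$
By a union bound and (4), with probability at least $1-\delta_0$ we have $\operatorname{err}_{\mathcal D'}(w)\le\min\{1/2,\operatorname{err}_{\mathcal D'}(f_K)\}+4/b$. Therefore
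$$\operatorname{cor}_{\mathcal D'}(w)\ge\max\{0,\operatorname{cor}_{\mathcal D'}(f_K)\}-8/b\ge\gamma_0\operatorname{cor}_{\mathcal D'}(f_K)-\varepsilon_0.\qquad∎$$

### Proof of Lemma 9

Note that $p\le1/4$, $p^t=N^{-2}$ and $p^\Delta=N^{-(E-3)}$.

For (G1), we have $|U|\le\Delta+N^2/2\le N^2$ when $N$ is large. Each $q\in Q_i\setminus U$ has the required in-neighbors with probability at least $p^\Delta/2$, independently of the other such $q$. A fixed triple $(U,U',i)$ thus fails with probability at most
$$\exp\big(-(N^E-N^2)p^\Delta/2\big)\le e^{-N^3/4}.$$
There are $e^{O(N^2\log N)}$ triples, so a union bound suffices.

For (G2), the expected number of such bicliques is at most
$$N^{(E+1)t}N^\tau p^{t\tau}=N^{-t}.$$

For (G3), the two sides must be disjoint, because $Q$ has no loops. The required arcs then lie on distinct pairs. The expected number of such bicliques is at most
$$N^{2(E+1)\tau}p^{\tau^2}=N^{-2\tau}.\qquad∎$$

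### Proof of Lemma 10

Write the arc matrix as the entrywise OR of three $\mathcal X\times\mathcal X$ matrices. They record the arcs from $P$ to $P$, from $Q$ to $P$, and from $\mathcal X$ to $Q$.

The first is symmetric and has VC dimension at most $4t\le2\tau$. By (G2) and (G3), the other two have no $\tau\times\tau$ all-ones submatrix. If $2\tau$ columns were shattered, then at least $2^\tau\ge\tau$ rows would be $1$ on a fixed half of them. The same argument applies to shattered rows. So all three matrices have primal and dual VC dimension at most $2\tau$.

By the Sauer–Shelah lemma, on at most $j$ vertices, where $j\ge2\tau$, the out-neighborhoods leave at most
$$\Pi(j)=\big(ej/(2\tau)\big)^{6\tau}$$
traces. The same holds for the in-neighborhoods.

It follows that $\mathcal H$ induces at most $b(\Pi(j)+1)^r+b+1$ labelings of $j$ points.

For the dual bound, any $j$ members of $\mathcal H$ name at most $rj$ vertices. Their values at $z$ are determined by the in-neighbors of $z$ among these vertices, together with which of $K,P\setminus K,Q_0,\dots,Q_b$ contains $z$. This gives at most $(b+3)\Pi(rj)$ patterns.

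Both counts are less than $2^j$ once $j/\tau$ exceeds a constant depending only on $b$. ∎

### Proof of Lemma 11

Among any $2t$ vertices of $\mathcal X$, at least $t$ lie in $P$ or at least $t$ lie in $Q$. By the assumption on $\Gamma$ and by (G2),
$$\text{any }2t\text{ distinct vertices have fewer than }\tau\text{ common out-neighbors in }P.\tag{5}$$

**Part 1.** Represent the vote by a probability measure $\mu$ on the indices of the hypotheses in $\mathcal B$. Put $\eta=1/(8bt)$. Call a vertex $u$ *heavy* if the hypotheses $h_{C,i}$ with $u\in C$ have total weight at least $\eta$. The set $U$ of heavy vertices has size at most $r/\eta=\Delta$.

Let $w$ be the total weight of the $h_{C,i}$ with $C\subseteq U$. Among the remaining hypotheses, including the $g_i$, some index $i\in[b]$ carries weight at least $(1-w)/b$. By (G1), there is $q\in Q_i$ with $U\subseteq N^-(q)$. The weight predicting $+1$ at $q$ is at least $w+(1-w)/b$, and it is at most $1/2$ because $g(q)=-1$. Hence $w\le1/2$ and
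$$\frac12-w\ge\frac{1-w}{b}\ge\frac1{2b}.\tag{6}$$

Assign the weight of each $h_{C,i}$ with $C\not\subseteq U$ to one vertex of $C\setminus U$. This defines a measure $\lambda$ on $\mathcal X$ whose total mass is at most $1$ and whose atoms are less than $\eta$.

Let $x\in P$ have $g(x)=+1$. Weight at least $1/2$ predicts $+1$ at $x$, and no $g_i$ does. By (6), $\lambda(N^-(x))\ge1/(2b)$.

Draw $2t$ independent vertices from $\lambda$, placing the missing mass on a dummy outcome. They are distinct and all lie in $N^-(x)$ with probability at least
$$\big(1/(2b)-2t\eta\big)^{2t}=(4b)^{-2t}.$$
Summing over the $k$ collected points shows that some $2t$ distinct vertices have at least $k(4b)^{-2t}$ common out-neighbors in $P$. Now apply (5).

**Part 2.** Let $U$ be the union of the sets $C$ named by the hypotheses, so $|U|\le rs$. Suppose that $x\in P$ has at most $\Delta$ in-neighbors in $U$. By (G1), some $q\in Q_0$ has exactly the same in-neighbors in $U$. Neither point lies in $Q_1\cup\dots\cup Q_b$, so each of the hypotheses agrees on $x$ and $q$. Thus $g(x)=g(q)=-1$.

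Every collected point therefore has more than $\Delta\ge2t$ in-neighbors in $U$. By (5), $k\le\tau\binom{|U|}{2t}\le\tau(rs)^{2t}$. ∎

### Proof of Lemma 12

We refer to vertices of $\Gamma$ as tuples, counting them with multiplicity. Note that $A\Lambda\le t\ell\le(A+1)\Lambda$.

First, with probability $1-o(1)$:

- **(T1)** any $t$ tuples together contain at least $10\Lambda$ distinct vertices of $G$.

Indeed, let $u=\lfloor10\Lambda\rfloor$. Then $u\le\kappa t\ell/8$, and $u\le\nu^{\kappa/8}$ for large $\nu$. So (T1) fails with probability at most
$$N^t\nu^u(u/\nu)^{t\ell}\le\nu^{t\ell\,(1-\kappa/2+\kappa/8+\kappa/8-1)}=\nu^{-\kappa t\ell/4}.$$

**Part 1.** By (T1), a $t\times t$ biclique in $\Gamma$ yields two disjoint, completely joined vertex sets of size $m=\lceil3\Lambda\rceil$ in $G$. The expected number of such pairs is at most $\nu^{2m}2^{-m^2}=o(1)$.

**Part 2.** Let $\Omega$ be the planted set, and let $K$ consist of the tuples with all entries in $\Omega$. Then $K$ is a clique, and $|K|$ is binomial with mean in $[\nu^{\kappa/4},\nu^{\kappa/4}+1]$. With probability $1-o(1)$:

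- **(T2)** $\nu^{\kappa/4}/2\le|K|\le3\nu^{\kappa/4}$;
- **(T3)** for every $Y\subseteq[\nu]\setminus\Omega$ of size $y\in[2t\ell]$, fewer than $4y/\kappa$ tuples outside $K$ have all their entries in $\Omega\cup Y$.

The first follows from a Chernoff bound. For the second, fix $Y$. The count is binomial with mean at most
$$2\nu^{\kappa/4}\big((1+y/\omega)^\ell-1\big)\le4\nu^{\kappa/4}y\ell/\omega\le\nu^{-\kappa/2}.$$
It reaches $4y/\kappa$ with probability at most $(\nu^{-\kappa/2})^{4y/\kappa}=\nu^{-2y}$. Summing over the at most $\nu^y$ sets of each size gives $o(1)$.

Fix tuples satisfying (T1)–(T3). The pairs of distinct vertices of $G$ that are not inside $\Omega$ are still independent fair coins. We claim that, with probability $1-o(1)$,
$$\Gamma\text{ has no }t\times t\text{ biclique with one side disjoint from }K.\tag{7}$$

Consider a candidate pair $(U,V)$ with $V\cap K=\emptyset$. Let $Y$ be the set of vertices outside $\Omega$ that occur in its tuples, and put $y=|Y|\in[2t\ell]$. By (T3), $t<4y/\kappa$.

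Given $Y$, properties (T2) and (T3) leave at most $\nu^{\kappa/3}$ tuples to choose from. There are thus at most $\nu^{2t\kappa/3}\le\nu^{8y/3}$ candidate pairs with this $Y$.

For the pair to be a biclique, each vertex of $Y$ must be adjacent to every vertex occurring on the opposite side. By (T1), this prescribes at least $y(10\Lambda-1)/2\ge4\Lambda y$ distinct random edges, which has probability at most $\nu^{-4y}$. So (7) fails with probability at most
$$\sum_{y\ge1}\nu^{y+8y/3-4y}=o(1).$$

Finally, suppose that the neighborhoods of $\Gamma$ shatter $4t$ vertices. Some $2t$ of them form a set $J$ that is contained in $K$ or disjoint from $K$. Fix $U\subset J$ with $|U|=t$. At least $2^t-1\ge t$ vertices have neighborhoods that meet $J$ in a proper subset containing $U$. Let $V$ consist of $t$ of them, so that $(U,V)$ is a biclique.

If $J\cap K=\emptyset$, then $U$ is disjoint from $K$. If $J\subseteq K$, then $V$ is disjoint from $K$, since every member of $K$ is adjacent to all of $J$. Both cases contradict (7). ∎
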